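\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Divergence of the multi-marginal Sinkhorn potentials\\ beyond quadratic regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized Sinkhorn algorithm for Optimal Transport with $N$ marginals, regularized by the Tsallis entropy of exponent $p>1$ and started from constant potentials. For every $p>2$ and $N\geq3$ we construct a continuous cost on a compact set for which the potentials oscillate forever, however their additive constants are chosen. This disproves the convergence of multi-marginal potentials stated by Di Marino and Gerolin for general convex regularization. The example is sharp in both parameters: if $N=2$ or $p\leq2$, the potentials converge uniformly for every bounded cost, even when the dual maximizer is not unique. For bounded costs the transport plans converge for all $p$ and $N$.
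\end{abstract}

\section{Introduction}

When regularized Optimal Transport is used as a loss, the dual potentials matter as much as the value, since the gradient with respect to the marginals is computed from them. Quadratic and Tsallis regularizations are attractive in this context because their optimal plans can be sparse \cite{BSR,MNPN}.

Di Marino and Gerolin \cite{DG} developed a common theory for the problems
\begin{equation}\label{eq:primal}
\inf_{\gamma\in\Pi(\rho_1,\dots,\rho_N)}\int c\,d\gamma+\ep\int\Phi\Big(\frac{d\gamma}{d\rho}\Big)d\rho,\qquad \rho=\rho_1\otimes\dots\otimes\rho_N,
\end{equation}
with $c$ bounded and $\Phi$ convex, superlinear and $C^1$. Their generalized Sinkhorn algorithm maximizes the dual functional in one potential at a time. They state that, after adding suitable constants, the potentials converge in every $L^q$ with $q<\infty$. This is \cite[Theorem 4.1]{DG} for two marginals and \cite[Theorem E.2]{DG} for $N$ marginals, where the proof is omitted as being similar.

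The argument is by compactness, and it identifies the limit through uniqueness of the dual maximizer. Nutz \cite{Nutz} pointed out that uniqueness can fail when the plan is sparse. That does not decide convergence, because the algorithm could still select one maximizer. In this paper we determine when it does for the Tsallis entropies
\[
\Phi_p(z)=\frac{z^p-1-p(z-1)}{p(p-1)},\qquad z\geq0,\quad p>1,
\]
all of which satisfy the assumptions of \cite{DG}. The initial potentials are always constant, as in \cite{DG}.

\subsection{Main contributions}

\begin{itemize}
\item For every $p>2$, $N\geq3$ and $\ep>0$ we construct a continuous cost and compactly supported marginals for which the potentials do not converge, even weakly and up to constants (Theorem \ref{thm:div}). Hence the assertion about potentials in \cite[Theorem E.2]{DG} is false.
\item We show that no such example exists, even among bounded Borel costs, if $N=2$ or $1<p\leq2$, and that the plans converge for all $p$ and $N$ (Theorem \ref{thm:conv}).
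\end{itemize}
Thus the potentials converge for all marginals and all bounded costs if and only if $N=2$ or $p\leq2$. The marginals in our example live on countably many circles. We do not settle whether divergence can occur for finitely supported marginals, or for a smooth cost.

\subsection{Related work}

For the Shannon entropy and bounded costs the multi-marginal algorithm converges \cite{DG2}, at a linear rate \cite{Car}. For two marginals, Lipschitz costs and a class of Legendre-type entropies, Terj\'ek and Gonz\'alez-S\'anchez \cite{TG} prove convergence of the dual values, and of the sum of the potentials on the support of the plan. Nutz \cite{Nutz} describes all the dual maximizers of the discrete two-marginal quadratic problem. Gonz\'alez-Sanz, Nutz and Riveros Valdevenito \cite{GNR} prove linear convergence in the two-marginal quadratic case, under regularity assumptions on the data.

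The closest negative result we know is that of Bolte and Pauwels \cite{BP}, who build a smooth convex function on the plane for which alternating minimization does not converge. They prescribe its level sets. That freedom is not available here, since the objective must be the dual of \eqref{eq:primal} for a given power $\Phi_p$. Moreover the Sinkhorn steps tend to zero, so divergence has to come from a slow drift along the set of maximizers.

Our auxiliary arguments use known ideas. Lemma \ref{lem:block} is the error-bound argument associated with Luo and Tseng \cite{LT}. Theorem \ref{thm:conv} combines the a priori estimates of \cite{DG} with a Fredholm argument as in \cite{CL}, monotonicity as in network relaxation \cite{BHT}, Hoffman's bound \cite{Hof}, and the link between finite length and distances of sublevel sets from \cite{BDLM}.

\section{The Sinkhorn algorithm with Tsallis regularization}

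Let $\rho_i$ be probability measures on complete separable metric spaces $X_i$, and let $c$ be a bounded Borel function on their product. We write $t^+=\max\{t,0\}$, $\oplus u=\sum_iu_i(x_i)$ and $\alpha=1/(p-1)$.

The conjugate $\Psi=\Phi_p^*$ satisfies $\Psi'(t/\ep)=f(t+\ep\alpha)$, where
\[
f(t)=A\,(t^+)^\alpha,\qquad A=(\ep\alpha)^{-\alpha}.
\]
We absorb $\ep\alpha$ into $c$. Up to a constant, the dual functional is then
\[
D(u)=\sum_i\int u_i\,d\rho_i-\int F(\oplus u-c)\,d\rho,\qquad F(t)=\int_0^tf .
\]
The \emph{update} of $u_i$ replaces it by the unique solution of
\begin{equation}\label{eq:sink}
\int f(\oplus u-c)\,d\big(\otimes_{j\neq i}\rho_j\big)=1\qquad\text{for each }x_i .
\end{equation}
A \emph{sweep} updates $u_1,\dots,u_N$ in this order, and $u^n$ is the result of $n$ sweeps. Adding constants to $c$ or to the initial potentials only shifts the iterates by constants, so we take $u^0=0$. Multiplying $c$ and $u$ by the same positive number changes $A$ at will, so the value of $\ep$ plays no role.

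\begin{theorem}\label{thm:div}
Let $p>2$, $N\geq3$ and $\ep>0$. There are a compact set $X\subset\R^2$, a probability measure $\mu$ on $X$, a continuous cost $c:X^N\to\R$ and sets $Y_0,Y_1\subset X$ of positive measure with the following property. For $\rho_1=\dots=\rho_N=\mu$, each iterate $u_1^n$ is constant on $Y_0$ and on $Y_1$, and
\[
\liminf_{n\to\infty}\big(u_1^n|_{Y_1}-u_1^n|_{Y_0}\big)<\limsup_{n\to\infty}\big(u_1^n|_{Y_1}-u_1^n|_{Y_0}\big).
\]
In particular there are no constants $\lambda^n$ for which $u_1^n+\lambda^n$ converges in measure or weakly in $L^1(\mu)$.
\end{theorem}

\subsection{A discrete formulation}

We first build the example in a discrete system with three marginals, where each triple of points has its own nonlinearity.

Let $\Lambda=\{0,\pm\e_1,\pm\e_2\}\subset\R^2$. Fix weights $\omega_i>0$, $i\in\NN=\{0,1,\dots\}$, with sum $1$ and $\omega_{2i}=\omega_{2i+1}$. A \emph{vertex} $q=(s,\ell,i)$ has a side $s\in\{1,2,3\}$, a label $\ell=\ell(q)\in\Lambda$ and an index $i\in\NN$. A \emph{cell} $e$ is a triple of vertices, one on each side, and $\omega_e$ is the product of their weights. A cell is \emph{neutral} if its labels add up to $0$, and a \emph{wall} if they add up to $-\e_1$. There are $13$ neutral triples of labels: $(0,0,0)$ and the permutations of $(\e_1,-\e_1,0)$ and $(\e_2,-\e_2,0)$.

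A \emph{state} is a bounded function $U$ on the vertices, and $r_e=\sum_{q\in e}U(q)$ is its \emph{residual} on $e$. A state is \emph{rigid} if all its neutral residuals vanish. A rigid state depends only on side and label, and the $13$ equations show that the rigid states are exactly
\[
U(s,\ell,i)=\gamma_s+\langle\ell,(\theta,P)\rangle,\qquad\gamma_1+\gamma_2+\gamma_3=0,\quad(\theta,P)\in\R^2 .
\]
Their residual on every wall is $-\theta$. The coordinate $P$ is the one that will oscillate.

\begin{definition}
A \emph{network at level} $\bar\theta\geq0$ is a family of \emph{laws}
\[
g_e(r)=\begin{cases}\omega_e\,r+\tilde g_e(r)&\text{if $e$ is neutral},\\ \omega_eW(r)+\tilde g_e(r)&\text{if $e$ is a wall},\\0&\text{otherwise},\end{cases}
\]
where $W$ and the \emph{extras} $\tilde g_e$ are nondecreasing and Lipschitz, and only finitely many extras are nonzero. We require $\tilde g_e(0)=0$ on neutral cells. On walls we require that $W$ and $\tilde g_e$ vanish on $(-\infty,-\bar\theta]$, and that
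\begin{equation}\label{eq:wall}
\sum_{e\text{ wall}}g_e(r)\geq\kappa\,(r+\bar\theta)^+\quad\text{for some }\kappa>0 .
\end{equation}
A vertex is \emph{used} if it lies in a cell with a nonzero extra.
\end{definition}

The update of a side replaces the value at each of its vertices $q$ by the unique solution of
\begin{equation}\label{eq:bal}
\sum_{e\ni q}g_e(r_e)=0 .
\end{equation}
The \emph{trajectory} starts at $U^0=0$ and updates the sides $1,2,3$ cyclically. It includes the intermediate states, and $U^n$ is the state after $n$ sweeps. Distances between states are taken in the sup norm. By monotonicity, updates are \emph{nonexpansive}: if in each cell containing $q$ the sum of the other two values changes by at most $d$, so does the updated value at $q$.

\section{Construction of the counterexample}

Throughout this section $p>2$, that is $0<\alpha<1$, and $R=20$.

\subsection{A priori estimates for networks}

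\begin{lemma}\label{lem:block}
Let $E$ be a convex function with minimum $0$ on a product of three Euclidean spaces. Suppose that $\nabla E$ is $L$-Lipschitz, that $E$ is $\kappa$-strongly convex in each block, and that $E\geq\kappa\dist(\cdot,\{E=0\})^2$. Then $\sqrt E$ is $\sqrt L$-Lipschitz, and a sweep $U\mapsto U'$ of exact block minimization satisfies
\[
|U'-U|\leq C\sqrt{E(U)},\qquad\sqrt{E(U')}\leq\zeta\sqrt{E(U)},
\]
where $C$ and $\zeta<1$ depend only on $L$ and $\kappa$.
\end{lemma}

\begin{proof}
The first claim follows from $|\nabla E|^2\leq2LE$. Strong convexity gives $E(U)-E(U')\geq\frac\kappa2|U'-U|^2$. Each block of $\nabla E$ vanishes after its update, so $|\nabla E(U')|\leq2L|U'-U|$. Finally $E\leq|\nabla E|\dist(\cdot,\{E=0\})$ by convexity, hence $\kappa E\leq|\nabla E|^2$. These three inequalities give both estimates.
\end{proof}

\begin{lemma}\label{lem:net}
\textup{(i)} The trajectory of a network at level $\bar\theta$ converges to a rigid state with $\theta\geq\bar\theta$.

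\textup{(ii)} Consider a sequence of networks whose used vertices lie in one finite set, with a common Lipschitz constant for $W,\tilde g_e$ and a common constant in \eqref{eq:wall}. If their $W,\tilde g_e$ converge locally uniformly to those of a network $\Net$, then their trajectories converge to that of $\Net$, uniformly in time.
\end{lemma}

\begin{proof}
Outside a finite set containing the used vertices, vertices with the same side and label always have the same value, so we merge them. The iteration becomes block minimization in finite dimension of $E=\sum_eG_e(r_e)$, where $G_e$ is the primitive of $g_e$ with minimum $0$. The zeros of $E$ are the rigid states with $\theta\geq\bar\theta$.

The terms $\omega_er$ give strong convexity in each block. They also give $|U-K|^2\leq CE(U)$, where $K$ is the rigid state nearest to $U$. Since $\sqrt E$ is Lipschitz, \eqref{eq:wall} yields $\frac\kappa2((\bar\theta-\theta(K))^+)^2\leq E(K)\leq CE(U)$. So Lemma \ref{lem:block} applies, and the length of the trajectory after time $n$ is at most $C\sqrt{E(U^n)}\to0$. This proves (i). In (ii) the constant $C$ is uniform, and for each fixed $n$ the states up to time $n$ and their energies converge.
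\end{proof}

\subsection{Laws generated by the Tsallis entropy}

Averaging $f$ over different values of the cost produces the functions
\[
I\nu(r)=\int\big((r-t)^+\big)^\alpha d\nu(t),\qquad\nu\geq0 .
\]
Since $\alpha<1$, Euler's Beta integral gives a constant $c_\alpha>0$ such that
\begin{equation}\label{eq:beta}
r^+=c_\alpha\int_0^\infty t^{-\alpha}\big((r-t)^+\big)^\alpha dt .
\end{equation}
For $0<\tau<1$ we define the truncations
\[
\phi_\tau(r)=c_\alpha\int_0^{2\tau}t^{-\alpha}\big((r-t)^+\big)^\alpha dt,\qquad\psi_\tau(r)=\phi_\tau(r+\tau)-\tau .
\]

\begin{definition}
A function is \emph{$\beta$-light} if on $[-R,R]$ it equals $I\nu-k$, where $\nu\geq0$ is a measure on $[-R,R]$, $k\geq0$ and $k+\nu([-R,R])\leq\beta$.
\end{definition}

\begin{lemma}\label{lem:light}
\textup{(i)} A convex $L$-Lipschitz function vanishing on $(-\infty,-R]$ is $CL$-light, with $C=C(\alpha)$.

\textup{(ii)} The functions $\phi_\tau,\psi_\tau$ are nondecreasing and $1$-Lipschitz. We have $\phi_\tau(r)=r^+$ for $r\leq2\tau$ and $\psi_\tau(r)=r$ for $|r|\leq\tau$. They and their translates by at most $2$ are $C\tau^{1-\alpha}$-light, and they tend to $0$ locally uniformly as $\tau\to0$.
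\end{lemma}

\begin{proof}
For (i), write $g(r)=\int(r-s)^+g''(ds)$, insert \eqref{eq:beta} and discard the part of the resulting measure beyond $R$. For (ii), both $\phi_\tau$ and $r^+-\phi_\tau$ are nondecreasing by \eqref{eq:beta}, and the measure defining $\phi_\tau$ has mass $C\tau^{1-\alpha}$.
\end{proof}

This is where $p>2$ is needed: a light function can be arbitrarily steep on a short interval.

\subsection{One swing of the potentials}\label{sec:swing}

The next proposition is the main step. It changes the limit value of $P$ by almost exactly $\pm1$, at an arbitrarily late time, while raising the level by as little as we wish. The proof is in Appendix \ref{app:swing}.

\begin{proposition}\label{prop:swing}
Let $\Net$ be a network whose trajectory satisfies $\sup|r_e|<R$, and whose limit has coordinates $\theta^\infty\leq1$ and $|P^\infty|\leq2$. Let $m\geq4$ and $T$ be integers, $\iota\in\{1,-1\}$ and $\beta>0$. One can add finitely many extras to $\Net$ and obtain a network at level $\theta^*=\theta^\infty+6\cdot2^{-m}$ such that:
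\begin{enumerate}
\item the new extras sit on cells made of previously unused vertices, and each new $\tilde g_e/\omega_e$ is $\beta$-light;
\item the new trajectory satisfies $\sup|r_e|<R$, and its distance from the old one is less than $\beta$ during the first $T$ sweeps;
\item the new limit has coordinates $(\theta^*,P)$ with $|P-P^\infty-\iota|<\beta$.
\end{enumerate}
\end{proposition}

The idea is as follows. A weak wall pushes $\theta$ slowly towards $\theta^*$. During this motion a cell has different residuals at the three updates of a sweep, so a law $r^+$ can act on one of its vertices and not on the other two. We use this one-way coupling to make the steady motion unstable, which creates an oscillation of period two. A cell has three vertices, so a value can be copied twice and the copies added; doing this $m$ times multiplies the oscillation by $2^m$. Finally, the asymmetric law $r+r^+$ turns the oscillation into a drift of $P$, which is $2^m/6$ times faster than that of $\theta$.

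\subsection{Proof of Theorem \ref{thm:div}}

It suffices to treat $N=3$. Indeed, if $c$ does not depend on $x_4,\dots,x_N$, then $u_4,\dots,u_N$ stay zero, because the plan has mass one after the update of $u_3$.

\paragraph{A divergent system of laws.}
Let $\Net_0$ have $W(r)=r^+$ and no extras. It is at level $0$ and its trajectory is zero. Put $T_0=1$ and $\beta_j=100^{-j}$. For $j\geq1$, apply Proposition \ref{prop:swing} to $\Net_{j-1}$ with $m=j+3$, $\iota=(-1)^{j+1}$, $T=T_{j-1}$ and $\beta=\beta_j$, and call the new level $\bar\theta_j$. Then add $\eta_j(r+\bar\theta_j)^+$ to $W$ to obtain $\Net_j$.

By Lemma \ref{lem:net}(ii) we can take $0<\eta_j\leq\beta_j$ so small that the strict inequalities in the proposition persist and the limit of $\Net_j$ has $\theta<\bar\theta_j+\beta_j$. Choose $T_j>T_{j-1}$ such that at time $T_j$ the trajectory of $\Net_j$ is within $\beta_j$ of its limit. The limit value of $P$ is within $1/99$ of $1$ for odd $j$, and of $0$ for even $j$. Also $\sum_j(6\cdot2^{-j-3}+\beta_j)<1$. So the induction continues, and $\bar\theta_j\uparrow\bar\theta_\infty\leq1$.

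Each cell receives an extra at most once, so the laws converge to limits $g_e$. At each fixed time the states converge uniformly, and their residuals lie in $[-R,R]$. On this interval all laws are bounded by $C\omega_e$, so the limit states $U^n$ obey \eqref{eq:bal} by dominated convergence. Moreover $U^{T_j}$ is within $1/99$ of the limit of $\Net_j$. Therefore
\begin{equation}\label{eq:osc}
U^{T_j}(1,\e_2,0)-U^{T_j}(1,0,0)\quad\text{is }>0.9\text{ for odd }j\text{ and }<0.1\text{ for even }j .
\end{equation}

\paragraph{From laws to measures.}
Put $\mu_0=5/13$ and $\mu_\ell=2/13$ for $\ell\ne0$. Give the vertex $q=(s,\ell,i)$ the mass $m_q=\mu_\ell\omega_i$, and let $m_e=\prod_{q\in e}m_q$. Counting neutral triples gives
\begin{equation}\label{eq:mass}
\sum_{e\ni q,\ e\text{ neutral}}\omega_e=13\,m_q .
\end{equation}
Let $\hat g_e=g_e+2R\omega_e$ on neutral cells, and $\hat g_e=g_e$ on the others. By \eqref{eq:beta} and lightness, $\hat g_e/\omega_e=I\nu_e'$ on $[-R,R]$ for measures $\nu_e'$ of uniformly bounded mass, as follows.
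\begin{itemize}
\item On a neutral cell, $\hat g_e/\omega_e=(r+2R-k_e)^++I\tilde\nu_e$, where $k_e\leq1$ and $\tilde\nu_e$ come from the extra. So $\nu_e'$ has support $[-2R+k_e,R]$.
\item On a wall, $W$ is represented by a measure with support $[-\bar\theta_\infty,R]$. The extra vanishes on $[-R,-\bar\theta_\infty]$, which forces $k_e=0$ and $\operatorname{supp}\tilde\nu_e\subset[-\bar\theta_\infty,R]$. So $\nu_e'$ has support $[-\bar\theta_\infty,R]$.
\item On the other cells $\nu_e'=0$.
\end{itemize}
Take $A$ so large that every $\omega_e\nu_e'/(26RAm_e)$ has mass at most $1$. Complete it to a probability measure $\nu_e$ by an atom at $R$. Then
\begin{equation}\label{eq:real}
m_e\int f(r-t)\,d\nu_e(t)=\frac{\hat g_e(r)}{26R}\qquad\text{for }|r|\leq R .
\end{equation}

The support of $\nu_e$ is an interval, so its quantile function $Q_e:[0,1]\to\R$ is continuous. Let $\nu_e^0$ and $Q_e^0$ be obtained by omitting the extra; they depend only on the labels. Consider a sequence of distinct cells with fixed labels. Since $\beta_j\to0$, along it $\nu_e\to\nu_e^0$ in total variation, so $Q_e\to Q_e^0$ on $(0,1)$. The convergence is uniform, because $Q_e$ is monotone and its range lies in that of the continuous function $Q^0_e$.

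\paragraph{The cost.}
Let $X=\Lambda\times(\NN\cup\{\infty\})\times\R/\mathbb Z$. This compact space embeds in $\R^2$ as a union of concentric circles. Let $\mu$ be uniform with mass $\mu_\ell\omega_i$ on the circle $(\ell,i)$, $i\in\NN$. On the product of three circles corresponding to a cell $e$, set
\[
c=Q_e\big(2\dist(t_1+t_2+t_3,\mathbb Z)\big),
\]
using $Q_e^0$ if some index is infinite. Replacing $Q_e$ by $Q_e^0$ on all but finitely many cells gives a continuous function, and $c$ is a uniform limit of such functions. So $c$ is continuous.

When one angle is fixed and the other two are uniform, $c$ has law $\nu_e$. Consider potentials that are constant on the circles, with residuals in $[-R,R]$. By \eqref{eq:real} and \eqref{eq:mass}, the left side of \eqref{eq:sink} on the circle $q$ equals
\[
\frac1{26R\,m_q}\sum_{e\ni q}\hat g_e(r_e)=1+\frac1{26R\,m_q}\sum_{e\ni q}g_e(r_e).
\]
Thus \eqref{eq:sink} reduces to \eqref{eq:bal}, and by uniqueness of the updates the Sinkhorn iterates equal $U^n$ on the circles of positive mass. The theorem follows from \eqref{eq:osc}, with $Y_1$ and $Y_0$ the circles $(\e_2,0)$ and $(0,0)$. \qed

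\paragraph{Consequence for discrete problems.}
Approximate $c$ uniformly by costs that are constant on the pieces of finite product partitions. Any finite number of iterates is then approximated uniformly. So, with $p>2$, $N\geq3$, $\ep$ and a suitable bound on the cost fixed, there are finite problems in which a difference of two values of $u_1^n$ crosses a fixed interval as many times as we like. The number of such crossings has no mesh-independent bound.

\section{Theoretical guarantees of convergence}\label{sec:conv}

Neither $p>2$ nor $N\geq3$ can be relaxed in Theorem \ref{thm:div}. The following result is proved in Appendix \ref{app:conv}.

\begin{theorem}\label{thm:conv}
Let $p>1$, $N\geq2$, and let $c$ be bounded and Borel. The densities $f(\oplus u^n-c)$ are uniformly bounded and converge in $L^1(\rho)$ to the density of the optimal plan. If $N=2$ or $p\leq2$, then $u^n$ converges in $\prod_iL^\infty(\rho_i)$ to a maximizer of $D$, with no normalization.
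\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{BHT} D. Bertsekas, P. Hosein, P. Tseng. Relaxation methods for network flow problems with convex arc costs. \emph{SIAM J. Control Optim.} 25, 1987.
\bibitem{BSR} M. Blondel, V. Seguy, A. Rolet. Smooth and sparse optimal transport. \emph{AISTATS}, 2018.
\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity. \emph{Trans. Amer. Math. Soc.} 362, 2010.
\bibitem{BP} J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.
\bibitem{Car} G. Carlier. On the linear convergence of the multimarginal Sinkhorn algorithm. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{CL} G. Carlier, M. Laborde. A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.} 52, 2020.
\bibitem{DG} S. Di Marino, A. Gerolin. Optimal Transport losses and Sinkhorn algorithm with general convex regularization. arXiv:2007.00976.
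\bibitem{DG2} S. Di Marino, A. Gerolin. An optimal transport approach for the Schr\"odinger bridge problem and convergence of Sinkhorn algorithm. \emph{J. Sci. Comput.} 85, 2020.
\bibitem{GNR} A. Gonz\'alez-Sanz, M. Nutz, A. Riveros Valdevenito. Polyak--{\L}ojasiewicz inequality for quadratically regularized optimal transport. arXiv:2605.27175.
\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{LT} Z.-Q. Luo, P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. \emph{J. Optim. Theory Appl.} 72, 1992.
\bibitem{MNPN} B. Muzellec, R. Nock, G. Patrini, F. Nielsen. Tsallis regularized optimal transport and ecological inference. \emph{AAAI}, 2017.
\bibitem{Nutz} M. Nutz. Quadratically regularized optimal transport: existence and multiplicity of potentials. arXiv:2404.06847.
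\bibitem{TG} D. Terj\'ek, D. Gonz\'alez-S\'anchez. Optimal transport with $f$-divergence regularization and generalized Sinkhorn algorithm. \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix

\section{Section \ref{sec:swing}: Proof of Proposition \ref{prop:swing}}\label{app:swing}

Let $\bar\theta\leq\theta^\infty$ be the level of $\Net$, and put $\Theta=6\cdot2^{-m}<1$.

\subsection*{The new cells}

Choose distinct unused vertices, called \emph{new}, with the following sides and labels, where $1\leq k\leq m$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
label&$0$&$\e_1$&$-\e_1$&$-\iota\e_2$&$\iota\e_2$\\
\midrule
side 1&$o_1,\ v_{k,\pm}$&$a,\ x_\pm$&&$h$&\\
side 2&$o_2,\ \bar v_{k,\pm}$&&$b,\ y_\pm,\ \bar y_\pm$&&$\bar h_\pm$\\
side 3&$o_3,\ z_\pm,\ w_{k,\pm}$&&&&\\
\bottomrule
\end{tabular}
\end{center}
Two vertices $q_+,q_-$ are called \emph{twins}, and are chosen with equal weights. Put $w_{0,\pm}=z_\pm$.

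We use small parameters $\delta>\tau>\eta$ and a time $n_1$, chosen in the order $\delta,\tau,n_1,\eta$. \emph{All constants, including those in $O(\cdot)$, depend only on $\Net$, $m$ and the new vertices.} Define the \emph{drive}
\[
\sigma(\theta)=\delta\,\phi_\tau(\bar\theta+\tau-\theta)+\eta\,\varphi(\theta^*-\theta),\qquad\varphi(t)=\int_0^{t^+}\min\{1+s,2\}\,ds .
\]
It is nonnegative, nonincreasing and $3\delta$-Lipschitz. Its first term only serves to move $\theta$ away from the old walls. Consider the following cells.
\begin{center}
\begin{tabular}{llll}
\toprule
rank&cell&law&role\\
\midrule
$0$&$(o_1,o_2,o_3)$&$r$&reference\\
$1$&$(a,b,o_3)$&$r$&carries $\theta$\\
$1$&$(o_1,b,o_3)$&$4\sigma(-r)$&drive\\
$2$&$(x_\pm,b,o_3)$&$r$&oscillator\\
$2$&$(x_\pm,y_\mp,z_\pm)$&$2r^+$&feedback\\
$3$&$(x_\pm,y_\pm,o_3)$, $(x_\pm,\bar y_\pm,o_3)$&$r$&oscillator\\
$4$&$(a,\bar y_\pm,z_\pm)$&$r$&oscillator\\
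$4$&$(o_1,b,z_\pm)$&$3\sigma(-r)$&drive\\
$2k+3$&$(v_{k,\pm},o_2,w_{k-1,\pm})$, $(o_1,\bar v_{k,\pm},w_{k-1,\pm})$&$r$&amplifier\\
$2k+4$&$(v_{k,\pm},\bar v_{k,\pm},w_{k,\pm})$&$r$&amplifier\\
$2m+5$&$(h,\bar h_\pm,w_{m,\pm})$&$r+r^+$&moves $P$\\
\bottomrule
\end{tabular}
\end{center}
The three drive cells are walls, and the others are neutral. On a cell of rank $i$ we put as extra $\delta^{i-2m-6}$ times the listed law. On the neutral cells, $r$ and $r^+$ are replaced by $\psi_\tau(r)$ and $\phi_\tau(r)$.

We make one exception to the symmetry between twins. On $e_*=(o_1,b,z_+)$ we use $3\sigma(-r)+3\eta\chi(r)$ in place of $3\sigma(-r)$. The function $\chi$ is chosen in Step 5. Steps 1--4 hold for every $\chi$, including $\chi=0$, such that
\begin{equation}\label{eq:chi}
\varphi(\theta^*+r)+\chi(r)\text{ is convex and $2$-Lipschitz},\qquad0\leq\chi(r)\leq\delta\varphi(\theta^*+r).
\end{equation}
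For $\eta>0$ we obtain a network at level $\theta^*$. By Lemma \ref{lem:light}, assertion 1 holds once $\tau$ and $\eta$ are small enough in terms of $\delta$.

\paragraph{Coordinates.}
For any state put $\theta=U(a)-U(o_1)$, $P=-\iota(U(h)-U(o_1))$ and $r_o=\sum_sU(o_s)$. The \emph{deviation} of a vertex $q$ on side $s$ is
\[
U(q)-U(o_s)-\langle\ell(q),(\theta,P)\rangle ,
\]
and in formulas we denote it by the letter $q$ itself. A neutral residual is $r_o$ plus three deviations, and a wall residual has the additional term $-\theta$. At time $n$, let $H_n$ be the largest absolute value among $r_o$ and all deviations. Put $\sigma_n=\sigma(\theta_n)$ and $M_n=H_n+\sigma_n$.

\subsection*{Step 1: the trajectory up to time $n_1$}

For $\eta=0$ we have a network at level $\bar\theta+\tau$, and \eqref{eq:wall} holds uniformly in $\tau$. Indeed, the drive gives the bound for $r+\bar\theta\leq\tau$, and the old walls give it for $r+\bar\theta\geq\tau$. By Lemmas \ref{lem:light} and \ref{lem:net}(ii), as $\tau\to0$ its trajectory tends to that of $\Net$, uniformly in time. Its limit is rigid with $\theta\geq\bar\theta+\tau$, so $M_n\to0$.

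We can therefore choose $\tau$, then $n_1\geq T$, such that the following holds for all small $\eta>0$. Up to time $n_1$ the trajectory is within $\delta$ of the old one, and
\begin{equation}\label{eq:start}
M_{n_1}\leq\tau^2,\qquad\theta_{n_1}\geq\bar\theta+\tau-\tau^2,\qquad|\theta_{n_1}-\theta^\infty|+|P_{n_1}-P^\infty|\leq\delta .
\end{equation}

From time $n_1$ on we study a \emph{model}. In it the old wall laws, including $W$, are deleted, and the new extras use $r,r^+$ without truncation. Step 3 will show that the model has the same trajectory as the network.

\subsection*{Step 2: one sweep of the model}

Unprimed quantities refer to time $n$, and primed ones to time $n+1$. Suppose that all neutral residuals have modulus at most $d$ before an update. By monotonicity a vertex moves up by at most $d$. It moves down by at most $d$ plus a constant times the largest value of $\sigma(-r)$ on the drive cells before the update. This is because each vertex of a drive cell also lies in a cell with law $r$ and no larger rank. Applying this three times, we see that all moves and neutral residuals in the sweep are $O(M)$. Hence $M'=O(M)$, and $\sigma'$ and all values of the drive in the sweep are $\sigma+O(\delta M)$.

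We write $\approx$ and $\lessapprox$ for equality and inequality up to $O(\delta M)$. We claim that
\begin{gather}
r_o'\approx0,\qquad\theta'-\theta\approx-b,\qquad b'\approx-4\sigma,\label{eq:A1}\\
x_\pm'\approx-\tfrac23(y_\mp+z_\pm-b)^+,\qquad\bar y_\pm'\approx-x_\pm',\label{eq:A2}\\
y_\mp'\approx\min\{-x_\mp',\,-x_\pm'-z_\pm\},\qquad z_\pm'\approx\min\{x_\pm'-3\sigma,\,-x_\pm'-y_\mp'\},\label{eq:A3}\\
v_{k,\pm}'\approx\bar v_{k,\pm}'\approx-w_{k-1,\pm},\qquad w_{k,\pm}'\approx2w_{k-1,\pm},\qquad\bar h_\pm'\approx-w_{m,\pm},\label{eq:A4}\\
\iota(P'-P)\approx\tfrac12(\pi_++\pi_-)+\tfrac16|\pi_+-\pi_-|,\qquad\text{where }\pi_\pm=\bar h_\pm+w_{m,\pm}.\label{eq:A5}
\end{gather}

To prove this, divide equation \eqref{eq:bal} at a new vertex by the factor $\delta^{i-2m-6}$ of its cells of smallest rank $i$. At $y_\pm$ and $z_\pm$ use $i=3$ and $i=4$ instead. The cells of larger rank, the terms $\omega_er$ and $\chi$ then contribute $O(\delta M)$; we call these the \emph{small terms}. At $o_s$ we find that $r_o\approx0$ after each of the three updates. The equations at $a,b,\bar y,v,\bar v,w,\bar h$ now give the corresponding formulas directly. Three cases remain.

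At $x_\pm$, let $-\epsilon_\pm$ be the sum of the small terms. The equation is exactly
\begin{equation}\label{eq:xexact}
\begin{gathered}
s_\pm+2(s_\pm+B_\pm)^+=0,\\
s_\pm=U'(x_\pm)+U(b)+U(o_3)-\epsilon_\pm,\qquad B_\pm=y_\mp+z_\pm-b+\epsilon_\pm .
\end{gathered}
\end{equation}
So $s_\pm=-\frac23(B_\pm)^+$, and $s_\pm\approx x_\pm'$ by the equation at $a$.

At $y_\mp$ and $z_\pm$, the equation for the new deviation $t$ has the form $(t-t_1)+L(t-t_2)^+=0$. Here $L\geq2/\delta$, and $t_1,t_2$ are, up to $O(\delta M)$, the two entries of the minimum in \eqref{eq:A3}. The solution is within $|t_1-t_2|/L$ of $\min\{t_1,t_2\}$.

At $h$, put $g(r)=r+r^+$ and $t=\iota(P'-P)$. The equation is $g(\pi_+-t)+g(\pi_--t)\approx0$. Hence $3t\approx2\max\pi_\pm+\min\pi_\pm$, which is \eqref{eq:A5}.

\subsection*{Step 3: the drive controls the deviations}

For twins write $|q|=\max|q_\pm|$, and let $J=\max_\pm(y_\mp+z_\pm)^+$. Since $x_\pm'\lessapprox0$, \eqref{eq:A2} and \eqref{eq:A3} give
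\begin{equation}\label{eq:tri}
|x'|\lessapprox\tfrac23(J+|b|),\quad y_\mp'+z_\pm'\lessapprox|x'|-3\sigma,\quad|z'|\lessapprox|x'|+3\sigma,\quad|y'|\lessapprox|x'|+|z| .
\end{equation}

Merge the vertices that are not new as in Lemma \ref{lem:net}. Let $E_0$ be the energy of the neutral laws of $\Net$, evaluated at the deviations of these vertices, with the value $0$ at all new vertices. A rigid state that vanishes at $o_1,o_2,a,h$ is zero. So $E_0$ is strongly convex, and $\sqrt{E_0}$ is comparable to the largest of these deviations. Consider the list
\[
|r_o|,\ |b|,\ J,\ |x|,\ |\bar y|,\ |z|,\ |y|,\ |v_1|,\ |\bar v_1|,\ |w_1|,\ \dots,\ |v_m|,\ |\bar v_m|,\ |w_m|,\ |\bar h|,\ \sqrt{E_0}.
\]
There is $\zeta_0<1$ such that each entry $Z$ satisfies
\[
Z'\lessapprox\zeta_0Z+C\big(\sigma+\text{sum of the entries before }Z\big).
\]
For all entries but the last, this follows from \eqref{eq:A1}--\eqref{eq:A4} and \eqref{eq:tri}. For the last, subtract the rigid state that agrees with $U$ at $o_1,o_2,a,h$. By Step 2, the values at the new vertices during the sweep are then bounded by $C(\sigma+\text{earlier entries})+O(\delta M)$. If these values were zero, Lemma \ref{lem:block} would contract $\sqrt{E_0}$ by a fixed factor. The general case follows, because updates are nonexpansive and $\sqrt{E_0}$ is Lipschitz.

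This system of inequalities is triangular. A sum $\mathcal H_n$ of the entries with sufficiently fast decreasing positive coefficients is therefore comparable to $H_n$ and, for small $\delta$, satisfies $\mathcal H_{n+1}\leq\zeta_1\mathcal H_n+C\sigma_n$ with $\zeta_1<1$. Recall that $|\sigma_{n+1}-\sigma_n|=O(\delta M_n)$. With $\zeta=(1+\zeta_1)/2$, a large constant $C_1$ and small $\delta$, we get
\begin{equation}\label{eq:iss}
\mathcal H_{n+1}-C'\sigma_{n+1}\leq\zeta(\mathcal H_n-C'\sigma_n)\qquad\text{for }C'\in\{C_1,2C_1\}.
\end{equation}
In particular $M_n\leq C\sigma_n+C\zeta^{n-n_1}\tau^2$.

By \eqref{eq:A1}, $\theta_{i+1}-\theta_i=4\sigma_{i-1}+O(\delta M_{i-1})$ for $i>n_1$. Summing,
\begin{equation}\label{eq:sum}
\theta_{n+1}-\theta_{n_1}=(4+O(\delta))\Sigma_n+O(\tau^2),\qquad\Sigma_n=\sum_{n_1\leq i<n}\sigma_i .
\end{equation}
Thus $\theta_n\geq\theta_{n_1}-O(\tau^2)$. Since $\sigma$ is nonincreasing and Lipschitz, $\sigma_n=O(\tau^2)$, and so $M_n=O(\tau^2)$ for all $n\geq n_1$. For small $\tau$, all neutral residuals therefore stay in $[-\tau,\tau]$, and by \eqref{eq:start} all wall residuals stay below $-\bar\theta$. There the laws of the model and of the network agree, so their trajectories coincide. In particular $\lim\theta_n\geq\theta^*$, by Lemma \ref{lem:net}(i).

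\subsection*{Step 4: the feedback acts in one direction}

By \eqref{eq:sum} there is a first time $n_2$ with $\Sigma_{n_2}\geq\delta$. As soon as $\Sigma_n\geq\delta/2$ we have $\theta_n>\bar\theta+\tau$, so the first term of the drive vanishes and $\sigma_n=O(\eta)$. Hence $n_2-n_1\geq\delta/(C\eta)$. Also $\theta_{n_2}=\theta^\infty+O(\delta)$, so $\sigma_{n_2}\geq\eta\Theta/2$.

For small $\eta$, \eqref{eq:iss} with $C'=C_1$ now gives $\mathcal H_{n_2}\leq2C_1\sigma_{n_2}$, and \eqref{eq:iss} with $C'=2C_1$ propagates this bound. For $n\geq n_2$ we thus have
\[
M_n=O(\sigma_n),\qquad\sigma_{n+1}=(1+O(\eta))\sigma_n>0 .
\]
From now on $\approx$ and $\lessapprox$ hold up to $O(\delta\sigma_n)$. Positivity of $\sigma_n$ means that $\theta_n<\theta^*$, so $\theta_n\to\theta^*$.

For $n>n_2$, \eqref{eq:A1}, \eqref{eq:A2} and \eqref{eq:tri} give
\[
b\approx-4\sigma,\qquad\theta'-\theta\approx4\sigma,\qquad|x'|\lessapprox\tfrac23(\sigma+|x|).
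\]
After $O(\log(1/\delta))$ sweeps we therefore have $-2\sigma\lessapprox x_\pm\lessapprox0$ at all times. We also have $z_\pm\lessapprox-3\sigma$, so both minima in \eqref{eq:A3} are attained at the first entry. From some time $n_3=n_2+O(\log(1/\delta))$ on,
\begin{equation}\label{eq:regime}
-2\sigma\lessapprox x_\pm\lessapprox0,\qquad y_\pm\approx-x_\pm,\qquad z_\pm\approx x_\pm-3\sigma .
\end{equation}
Consequently, after the updates of sides 2 and 3 the feedback residuals are $\lessapprox-\sigma$, hence negative. The feedback extras contribute \emph{exactly zero} to the equations at $y_\pm$ and $z_\pm$.

\subsection*{Step 5: breaking the symmetry}

For $n>n_3$, consider the residual of $e_*$ after the last two updates that produce $U^n$, and after the next update of side 1. By \eqref{eq:regime}, these three numbers lie within $O(\delta\sigma_n)$ of
\[
I_n=[-\theta_n-9\sigma_n,\,-\theta_n-7\sigma_n].
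\]
The intervals $I_n$ move to the left, with consecutive gaps $\approx2\sigma_n$.

Run the network first with $\chi=0$. By symmetry, twins have equal values at all times. Let $r_n$ be the residual of $e_*$ in $U^n$. Consider the intervals $(r_n-\sigma_n/2,r_n+\sigma_n/2)$ for those $n>n_3$ with $\sqrt\delta\leq\theta_n-\theta^\infty\leq2\sqrt\delta$. They are disjoint, and there are at least $\sqrt\delta/(C\eta)$ of them.

None of them contains a residual of $e_*$ from the times between $n_1$ and $n_3+1$, since those are $-\theta^\infty+O(\delta)$. There are only $3n_1$ earlier updates, and $n_1$ does not depend on $\eta$. So for small $\eta$ one of the intervals, with index $n_*$, avoids those residuals too. Set
\[
\chi(r)=\sigma_{n_*}^2\,\chi_0\big((r-r_{n_*})/\sigma_{n_*}\big),
\]
where $\chi_0\geq0$ is a fixed smooth function supported in $(-\frac12,\frac12)$, with $\chi_0(0)>0$ and $|\chi_0''|\leq1$. Here $\sigma_{n_*}$ is comparable to $\eta$. On the support of $\chi$ we have $\theta^*+r=\Theta+O(\sqrt\delta)\in(0,1)$, where $\varphi''=1$. So \eqref{eq:chi} holds for small $\eta$.

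With this $\chi$, the trajectory is unchanged before the update of side 2 that produces $U^{n_*}$. That update and the next one change by $O(\eta^3)$. The only twin in $e_*$ is $z_+$, so at time $n_*$ all twins other than $z_\pm$ are still equal. The normalized equations at $z_+$ and $z_-$ are given by the same $O(1)$-Lipschitz function, except for the term $3\eta\chi(r_{n_*}+O(\eta^3))\geq\eta^3/C$. Therefore
\begin{equation}\label{eq:kick}
|z_+-z_-|\geq\eta^3/C\qquad\text{at time }n_* .
\end{equation}
The description by the intervals $I_n$ also holds for the new trajectory, so $\chi$ vanishes at every later update of side 3. After time $n_*$, twins again obey mirror-image equations.

\subsection*{Step 6: the oscillation}

Let $n\geq n_*$ and write $[q]=U(q_+)-U(q_-)$. Put
\[
\Xi=\tfrac12([z]-[y]),\qquad\Delta=\max_q8^{-k(q)}|[q]| ,
\]
where $k(q)$ is $0$ for $x,y,\bar y,z$, is $k$ for $v_k,\bar v_k,w_k$, and is $m+1$ for $\bar h$. Symmetry and nonexpansiveness give $\Delta'=O(\Delta)$. Hence the small terms in the equations of two twins differ by $O(\delta\Delta)$, and so do the drives at $z_\pm$.

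In \eqref{eq:xexact} we have $\frac12(B_+-B_-)=\Xi+O(\delta\Delta)$. By \eqref{eq:regime} and $b\approx-4\sigma$, we also have $\frac12(B_++B_-)=(1+O(\delta))\sigma$. Define
\[
S=\tfrac23\big((\sigma+\Xi)^+-(\sigma-\Xi)^+\big)=\tfrac23\sgn(\Xi)\big(|\Xi|+\min\{|\Xi|,\sigma\}\big).
\]
Multiplying $\sigma$ by $1+O(\delta)$ changes $S$ by $O(\delta|\Xi|)$. Subtracting the equations of twins, and recalling that the feedback does not act on $y$ and $z$, we obtain
\begin{gather*}
[x]',\ -[y]',\ -[\bar y]',\ [z]',\ \Xi'\quad\text{are all equal to }-S+O(\delta\Delta),\\
|[v_k]'|,\ |[\bar v_k]'|,\ |[w_k]'|\leq2|[w_{k-1}]|+O(\delta\Delta),\qquad|[\bar h]'|\leq|[w_m]|+O(\delta\Delta).
\end{gather*}
It follows that
\[
\Delta'\leq\max\{\tfrac43|\Xi|,\tfrac14\Delta\}+O(\delta\Delta),\qquad|\Xi'|\geq\tfrac23|\Xi|-O(\delta\Delta).
\]
So the inequality $\Delta\leq3|\Xi|$ is preserved. It holds at time $n_*$, when $\Delta=2|\Xi|$. Thus all the errors above are $O(\delta|\Xi|)$. The sign of $\Xi_n$ alternates, and $t_n=|\Xi_n|/\sigma_n$ satisfies
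\[
t_{n+1}=(1+O(\delta))\,\tfrac23\big(t_n+\min\{t_n,1\}\big).
\]
By \eqref{eq:kick}, $\eta^2/C\leq t_{n_*}\leq C$. While $t_n\leq1$ it grows by a factor at least $5/4$. Once $t_n\geq1$ it stays so, and $t_{n+1}-2=\frac23(t_n-2)+O(\delta)$. From some time $n_4=n_*+O(\log(1/\eta))$ on, therefore,
\begin{equation}\label{eq:cycle}
[z]\text{ changes sign at every sweep, and }|[z]|\approx2\sigma .
\end{equation}

\subsection*{Step 7: the drift of $P$}

Let $n_5=n_4+m+1$. For small $\eta$ we have $\theta_{n_5}=\theta^\infty+O(\sqrt\delta)$. By \eqref{eq:sum} and the bound after \eqref{eq:iss}, the trajectory has length $O(\sqrt\delta)$ between times $n_1$ and $n_5$, and
\[
4\sum_{n\geq n_5}\sigma_n=\Theta+O(\sqrt\delta).
\]
For $n\geq n_5$, with superscripts for time, \eqref{eq:A4} gives $\pi_\pm^n\approx2^m(z_\pm^{n-m}-z_\pm^{n-m-1})$. Inserting this and \eqref{eq:cycle} in \eqref{eq:A5},
\[
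\iota(P_{n+1}-P_n)=2^{m-1}\big((z_++z_-)^{n-m}-(z_++z_-)^{n-m-1}\big)+\frac{2^m}6\cdot4\sigma_n+O(\delta\sigma_n).
\]
The first term telescopes to $O(\eta)$. Since $2^m\Theta/6=1$, we conclude that
\[
\lim_nP_n=P^\infty+\iota+O(\sqrt\delta).
\]
For small $\delta$ this proves assertion 3.

The partial sums also show that $|P_n|\leq4$ and $|\theta_n|\leq2$ for $n\geq n_1$. So after time $n_1$ all residuals have modulus at most $13<R$. Up to time $n_1$ the trajectory is within $\delta$ of the old one, which gives assertion 2. \qed

\section{Section \ref{sec:conv}: Proof of Theorem \ref{thm:conv}}\label{app:conv}

Write $\xi=\oplus u-c$, and let $\|\cdot\|$ be the norm of $\prod_iL^2(\rho_i)$. Constants depend on the data but not on $n$.

\paragraph{A priori estimates.}
Comparing \eqref{eq:sink} at two points shows, as in \cite[Lemma 3.1]{DG}, that an updated potential has oscillation at most $2\|c\|_\infty$. Since $\int f(\xi)\,d\rho=1$ after an update, $|\xi|\leq B$ along the algorithm for some $B$. Apply one sweep to a maximizing sequence for $D$, normalize the constants and take a weak limit. This gives a bounded maximizer $u^*$. It solves \eqref{eq:sink} almost everywhere for every $i$, so $f(\xi^*)\rho$ is the optimal plan by the Fenchel--Young equality. We may assume $|\xi^*|\leq B$.

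Whenever $|\xi|\leq B$ and $\int f(\xi)=1$ on a probability space, the set $\{f(\xi)\geq\frac12\}$ has measure at least $\kappa_0=1/(2f(B))$. Hence, for $t$ in any fixed bounded range,
\begin{equation}\label{eq:mono}
\sgn(t)\Big(\int f(\xi+t)-1\Big)\geq\kappa|t|\qquad\text{for some }\kappa>0 .
\end{equation}
Put $d^n=u^{n+1}-u^n$, $\bar\alpha=\min\{\alpha,1\}$ and
\[
\E(u)=D(u^*)-D(u)=\int\big(F(\xi)-F(\xi^*)-f(\xi^*)(\xi-\xi^*)\big)d\rho .
\]
The $i$-th component of $\nabla\E$ is the error in \eqref{eq:sink}, and $f$ is locally $\bar\alpha$-H\"older. For $n\geq1$ we get
\begin{equation}\label{eq:desc}
\begin{gathered}
\E(u^n)-\E(u^{n+1})\geq\tfrac\kappa2\|d^n\|^2,\qquad\|\nabla\E(u^n)\|\leq C\|d^n\|^{\bar\alpha},\\
\|d^{n+1}\|_\infty\leq C\big(\|d^n\|+\|d^{n+1}\|\big)^{\bar\alpha}.
\end{gathered}
\end{equation}
The first bound integrates \eqref{eq:mono}. The second holds because each component of $\nabla\E$ vanishes after its next update. The third follows from \eqref{eq:mono}, since between two updates of $u_i$ only the other potentials change, and these are integrated in \eqref{eq:sink}.

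Thus $\nabla\E(u^n)\to0$. Its components have mean zero, and $u_i^n-u_i^*$ has bounded oscillation. So $\E(u^n)\leq\langle\nabla\E(u^n),u^n-u^*\rangle\to0$. The integrand of $\E$ is continuous on $[-B,B]^2$ and vanishes only where $f(\xi)=f(\xi^*)$. Hence the densities converge in measure and, being bounded, in $L^1(\rho)$.

\paragraph{A finite-dimensional space.}
Let $\K$ be the space of $k\in\prod_iL^2(\rho_i)$ with $\oplus k=0$ on $\{\xi^*>0\}$. For small $t>0$, consider the quadratic form $\int_{\{\xi^*>t\}}(\oplus k)^2d\rho$. Its diagonal blocks are multiplications by functions $\geq\kappa_0$. The other blocks are integral operators with bounded kernels, hence compact. So the form has a finite-dimensional kernel and is coercive on the orthogonal complement.

These kernels decrease as $t\downarrow0$, so they equal $\K$ for some $t>0$. On $\{\xi^*>t\}$ the integrand of $\E$ is at least $(\xi-\xi^*)^2/C$. Therefore
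\begin{equation}\label{eq:coer}
\dist(u^n-u^*,\K)^2\leq C\E(u^n).
\end{equation}

\paragraph{The case $N=2$.}
Updates are nonexpansive in $L^\infty$ and fix $u^*$, so $u^n$ is bounded. By \eqref{eq:coer}, a subsequence converges in $L^2$ to a bounded maximizer $\bar u$. By \eqref{eq:mono}, $\|u_2^n-\bar u_2\|_\infty\leq C\|u_1^n-\bar u_1\|_{L^2}^{\bar\alpha}$, which tends to zero along this subsequence. Since
\[
\|u_2^{n+1}-\bar u_2\|_\infty\leq\|u_1^{n+1}-\bar u_1\|_\infty\leq\|u_2^n-\bar u_2\|_\infty ,
\]
the whole sequence converges uniformly.

\paragraph{The case $p\leq2$.}
Now $\bar\alpha=1$ and $\sqrt F$ is locally Lipschitz. Collect a basis of $\K$ into maps $K_i:X_i\to\R^{\dim\K}$. For almost every $x_i$, the point $-K_i(x_i)$ is an atom of mass at least $\kappa_0$ of the law of $\sum_{j\neq i}K_j$. So each $K_i$ takes finitely many values. Up to a null set, the product space thus splits into finitely many sets $Z_j$ of positive measure, on each of which $\oplus k$ equals a linear form $L_j(k)$. For $k\in\K$,
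\[
\E(u^*+k)=\sum_{j=1}^JG_j(L_j(k)),\qquad G_j(r)=\int_{Z_j\cap\{\xi^*\leq0\}}F(\xi^*+r)\,d\rho ,
\]
where we keep only the nonzero $G_j$. The numbers $b_j(t)=\max\{r:G_j(r)\leq t\}$ are finite, nonnegative and nondecreasing in $t\geq0$.

Suppose that $2^{-l-1}<\E(u^n)\leq2^{-l}$, and let $k$ be the projection of $u^n-u^*$ on $\K$. The function $\oplus k$ is bounded in $L^2$, hence uniformly. So \eqref{eq:coer} and the Lipschitz property of $\sqrt F$ give $\E(u^*+k)\leq C2^{-l}$, and thus $L_j(k)\leq b_j(C2^{-l})$ for all $j$.

Hoffman's theorem \cite{Hof} states that the distance from $k$ to a nonempty polyhedron $\{L_j\leq b_j\ \forall j\}$ is at most $C\sum_j(L_j(k)-b_j)^+$, with $C$ independent of the numbers $b_j$. Apply it with $b_j=b_j(2^{-l-2}/(J+1))$. We find $v\in u^*+\K$ with $\E(v)\leq2^{-l-2}$ and
\[
\|u^n-v\|\leq a_l:=C2^{-l/2}+C\sum_{j=1}^J\Big(b_j(C2^{-l})-b_j\Big(\frac{2^{-l-2}}{J+1}\Big)\Big).
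\]
Only indices $l\geq l_0$ occur, for some $l_0$, and $\sum_{l\geq l_0}a_l<\infty$ by telescoping. Convexity gives $\|\nabla\E(u^n)\|\geq2^{-l-2}/a_l$. Then \eqref{eq:desc} yields
\[
\|d^n\|\leq C2^la_l\big(\E(u^n)-\E(u^{n+1})\big).
\]
The times $n$ belonging to one $l$ contribute at most $Ca_l$ in total, and $d^n=0$ if $\E(u^n)=0$. So $\sum_n\|d^n\|<\infty$, and by \eqref{eq:desc} also $\sum_n\|d^n\|_\infty<\infty$. The uniform limit of $u^n$ is a maximizer, because $\E(u^n)\to0$. \qed

\end{document}
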